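# Forecasting and Promising the Switching Time in the End-of-Life Inventory Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manufacturer orders spare parts at a fixed cost $K$ per order until it hands all remaining demand to an outside source. We ask how well that source can predict the handover, and what it costs the manufacturer to promise a date. We assume continuous review, zero lead time and no initial stock. Demand is Poisson with a smooth positive intensity $n\lambda(t)$, and $n\to\infty$ with all costs fixed. A lost sale costs more than a purchased unit, and the outside price falls through the unit cost once, with negative slope, at a time $t^*$ inside the horizon. We show that the optimal stopping time is asymptotically normal on the scale $n^{-3/4}$, much less than one order cycle, with a variance given by the trigamma function. Nevertheless, fixing the date at time zero costs $Ke^{-\delta t^*}\log_2\log n+O(1)$, where $\delta$ is the discount rate. More generally, we find the cost of promising a window of any width with any amount of notice, up to a uniformly bounded error. We also find the critical width at which a window fixed at time zero becomes asymptotically free.

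**Keywords and phrases:** end-of-life inventory management, optimal stopping with additional decisions, advance notice, central limit theorem

## 1 Introduction and Literature Review

### 1.1 Motivation and Literature Review

A firm that no longer makes a product must still supply its spare parts. At some point it becomes cheaper to leave this task to an outside source, and that source needs to know when its work will begin.

Pourakbar et al. (2012) combine a single final order with such a switch. Frenk et al. (2019a) fix the switching date at time zero, and Frenk et al. (2019b) let it be a stopping time. Teunter and Klein Haneveld (2002) allow repeated orders but have no switch.

Ozyoruk, Erkip and Ararat (2021), abbreviated OEA, combine repeated orders, a fixed ordering cost and a stopping time. They call this model $D/\infty/F$, and they call its version with a preset date $S/\infty/F$. They stress the need to warn the outside source, and give a recursion for the distribution of the optimal stopping time. With a single order, they find numerically that a preset date can raise the cost by up to 14.8%. They do not report this comparison for repeated orders.

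Two questions follow. When the manufacturer can reorder, how uncertain is the optimal switching time? And what does it cost to remove that uncertainty by a promise? We know of no earlier answer to either.

Our proofs use three earlier ideas.

- A square-root lot size can be applied locally to slowly varying demand (Newell 1971).
- Quadratic costs lead to linear decision rules (Holt et al. 1955).
- A target can be approached in stages that deliberately fall short (Lorden 1983). The closest work is Bartroff (2006), who obtains iterated square roots for a boundary-crossing problem with a bounded number of stages. Doubly logarithmic numbers of stages also occur in online learning (Cesa-Bianchi et al. 2013).

Arlotto and Steele (2016) prove a central limit theorem under an optimal inventory policy. Theirs concerns the accumulated cost, whereas ours concerns a decision time.

### 1.2 Novelty of the Approach and Contributions

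We use the costs of OEA with continuous review and a large demand volume $n$. Under the assumptions of Section 2, we obtain the following results.

- *Optimal cost.* We compute it with an error that tends to zero (Theorem 3.1).
- *Forecast.* The optimal stopping time has a normal limit on the scale $n^{-3/4}$ (Theorem 3.2). An order cycle lasts about $n^{-1/2}$, and accumulated demand noise shifts the calendar by about as much. Optimal ordering cancels nearly all of this noise.
- *Promise.* We determine the cost of every combination of notice and window width, up to a bounded error (Theorem 3.3). We also locate the width at which a preset window becomes free (Proposition 3.4).

Section 2 defines the problem, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2 Problem Definition and Details

Demand is a Poisson process $N$ on $[0,T]$ with intensity $n\lambda(t)$ and filtration $(\mathcal F_t)$. Let $\Lambda(t)=\int_0^t\lambda(u)du$.

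A policy $\pi$ consists of a stopping time $\tau\le T$ and finitely many orders, placed at stopping times $\theta_1<\dots<\theta_I\le\tau$. The size $Q_i$ of the $i$th order is a positive integer known at $\theta_i$, and delivery is immediate. The inventory $X$ is right-continuous, with $X_{0-}=0$. A demand at $t\le\tau$ is served if $X_{t-}>0$ and is lost otherwise. At $\tau$ the stock is scrapped and the outside source takes over.

### 2.1 Representation of Expected Costs

As in OEA, $\bar c$, $c_1$, $c_2$, $c_3$ and $c_4$ denote the purchasing, holding, lost-sales, outside and scrapping costs. The expected cost is

$$
\begin{aligned}
V(\pi)=\mathbb E\Big[&\sum_i e^{-\delta\theta_i}(K+\bar cQ_i)+c_1\int_0^\tau e^{-\delta t}X_t\,dt+c_4e^{-\delta\tau}X_\tau\\
&+\int_{(0,\tau]}e^{-\delta t}c_2(t)1_{\{X_{t-}=0\}}\,dN_t+\int_{(\tau,T]}e^{-\delta t}c_3(t)\,dN_t\Big].
\end{aligned}
$$

We consider only policies of finite cost and write $V^{D/\infty/F}=\inf_\pi V(\pi)$. The data do not depend on $n$, and the following assumptions hold throughout.

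**SMOOTH:** $\lambda$ and $c_3$ are twice continuously differentiable, $c_2$ is continuous, and $\lambda>0$.

**COST:** $K,\bar c,c_1>0$, $\delta\ge0$, $\bar c+c_4>0$, and $c_2>\bar c$ on $[0,T]$.

**CROSS:** There is $t^*\in(0,T)$ with $c_3>\bar c$ on $[0,t^*)$, $c_3<\bar c$ on $(t^*,T]$, and $c_3'(t^*)<0$.

The intensity need not be monotone. We take $n$ large and put $\varepsilon=n^{-1/2}$. The letters $c$ and $C$ denote positive constants that depend only on the data. Define

$$
h=c_1+\delta\bar c,\qquad F=\int_0^Te^{-\delta t}\min\{\bar c,c_3(t)\}\lambda(t)\,dt,\qquad g(t)=\int_{t^*}^te^{-\delta u}(\bar c-c_3(u))\lambda(u)\,du\ge0 .
$$

**Lemma 2.1.** *For every policy,*

$$
\begin{aligned}
V(\pi)=nF+\mathbb E\Big[&\sum_iKe^{-\delta\theta_i}+h\int_0^\tau e^{-\delta t}X_t\,dt+(\bar c+c_4)e^{-\delta\tau}X_\tau\\
&+n\int_0^\tau e^{-\delta t}(c_2(t)-\bar c)\lambda(t)1_{\{X_t=0\}}\,dt+ng(\tau)\Big].
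\end{aligned}\tag{2.1}
$$

Call a policy *lazy* if it orders only at zero inventory and never orders more than $A\sqrt n$ units. Here $A\ge2\max_t\sqrt{2K\lambda(t)/h}$ is a sufficiently large constant.

**Lemma 2.2.** *For every policy there is a lazy policy with the same stopping time and no greater cost.*

The proofs of Lemmas 2.1 and 2.2 are in Appendix B.

### 2.2 Taxonomy of Promises

Let $\ell,w\in[0,T]$. A policy keeps a *promise with notice $\ell$ and width $w$* if there are a stopping time $\tau_a$ and an $\mathcal F_{\tau_a}$-measurable date $\hat\tau\in[0,T]$ such that

$$
\tau_a\le(\hat\tau-\ell)^+\qquad\text{and}\qquad\hat\tau\le\tau\le\hat\tau+w .
$$

Thus the window is announced either at time zero or at least $\ell$ time units before it opens. The *price* $P_n(\ell,w)$ is the infimum of $V(\pi)$ over these policies, minus $V^{D/\infty/F}$. The two models of OEA are the extreme cases:

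$$
P_n(0,0)=0,\qquad P_n(T,0)=V^{S/\infty/F}-V^{D/\infty/F}.
$$

## 3 Structural Results

Define the local economic order quantity, and a clock that counts its cycles, by

$$
Q_n(t)=\sqrt{2Kn\lambda(t)/h},\qquad y(t)=\int_0^t\frac{n\lambda(u)}{Q_n(u)}\,du .
$$

Put

$$
\lambda_*=\lambda(t^*),\qquad Q_*=Q_n(t^*),\qquad K_*=Ke^{-\delta t^*},\qquad\kappa=h/|c_3'(t^*)| .
$$

For large $n$ there is a unique *break-even date* $t_n$ satisfying

$$
c_3(t_n)=\bar c+\sqrt{2Kh/(n\lambda(t_n))}.
$$

### 3.1 Structural Results for $D/\infty/F$

Let

$$
\Phi_0(t)=\int_0^te^{-\delta u}\sqrt{2Kh\lambda(u)}\,du,\qquad\Phi_1(t)=\int_0^te^{-\delta u}\Big(\frac h2+\frac{2\delta K}3+\frac{K\lambda'(u)}{6\lambda(u)}\Big)du .
$$

**Theorem 3.1.** *Assume SMOOTH, COST and CROSS. Then*

$$
V^{D/\infty/F}=nF+\sqrt n\,\Phi_0(t^*)+\Phi_1(t^*)-\kappa K_*+O(n^{-1/2}\log n).
$$

The proof of Theorem 3.1 is in Appendix C.

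The following *steering rule* attains this expansion. Put $a_k=k+\kappa$, and plan as many orders as the integer nearest to $y(t_n)$. At a stock-out at time $t$ with $k$ orders left, the manufacturer is late by

$$
z_k=y(t)-y(t_n)+k
$$

cycles. It orders $\lceil(1-z_k/a_k)Q_n(t)\rceil$ units if $k\ge1$, and it stops if $k=0$. As a safeguard, it stops at once if $|z_k|>a_k/2$ or if time reaches $t^*$.

### 3.2 Distribution of Optimal Stopping Time

**Theorem 3.2.** *Assume SMOOTH, COST and CROSS. Let $\pi_n$ be policies with $V(\pi_n)=V^{D/\infty/F}+o(n^{-1/2})$, and let $\tau_n$ be their stopping times. Then*

$$
n^{3/4}(\tau_n-t_n)\ \Longrightarrow\ \mathcal N\Big(0,\ \sqrt{\frac{2K}{h\lambda_*^3}}\ \kappa^2\psi_1(\kappa)\Big),\qquad\psi_1(\kappa)=\sum_{k\ge0}\frac1{(k+\kappa)^2}.
$$

The proof of Theorem 3.2 is in Appendix D. The theorem covers every sequence of optimal policies, and it has the following interpretation.

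- The noise of a cycle that is followed by $k$ more orders reaches the switching time with weight $\kappa/(k+\kappa)$. These weights are square-summable, so the variance is only a constant multiple of that of the last cycle.
- The multiple $\kappa^2\psi_1(\kappa)$ depends only on the ratio of the holding cost to the rate at which the outside price falls.

For example, OEA use $\bar c=100$, $c_1=1$ and $c_3(t)=200e^{-0.01t}$. With $T=100$, this gives $t^*\approx69.3$ and $\kappa=1+100\delta$. The multiple is $\pi^2/6$ for $\delta=0$ and about $2.10$ for $\delta=0.005$.

*Remark on periodic review.* Suppose that decisions are restricted to multiples of a step $\Delta$ that divides $T$. Take a lazy policy within $1/n$ of optimal. By Lemma A.3 and Theorem 3.1, it places $O(\sqrt n)$ orders on average. Postpone each order, and the stop, to the next review, ordering up to the stock that the original policy then holds. Each postponement adds $O(n\Delta)$ to (2.1). Hence Theorems 3.1 and 3.2 also hold for periodic review when $\Delta=o(n^{-2})$. We make no claim for coarser review.

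### 3.3 The Price of a Promise

Write $\log_2^+x=\max\{0,\log_2x\}$.

**Theorem 3.3.** *Assume SMOOTH, COST and CROSS. Uniformly in $\ell,w\in[0,T]$,*

$$
P_n(\ell,w)=K_*\log_2^+\frac{\log(2+n\ell)}{\log(2+nw)}+O(1).
$$

*In particular, $V^{S/\infty/F}-V^{D/\infty/F}=K_*\log_2\log n+O(1)$.*

**Proposition 3.4.** *Under the same assumptions, fix $\beta>0$ and define $w$ by $n\lambda_*w=\beta\sqrt{Q_*\log Q_*}$. If $\beta>1$, then $P_n(T,w)\to0$. If $\beta<1$, then $\liminf_nP_n(T,w)>0$.*

The proofs of Theorem 3.3 and Proposition 3.4 are in Appendix E. They give the following insights.

- A promise is best kept by a series of small top-up orders. Each one roughly takes the square root of the demand still to be covered.
- The lost-sales and scrapping costs affect only the bounded term of the price.
- The price stays bounded as soon as the expected demand in the window is at least a fixed positive power of the expected demand in the notice period.

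## 4 Conclusions with Practical Implications and Possible Extensions

With repeated orders and large demand, the switching time is highly predictable even when the manufacturer promises nothing. The outside source can compute its limiting distribution at time zero. An exact date still has an unbounded price, although the price grows very slowly. A preset window of width $Cn^{-3/4}\sqrt{\log n}$, with $C$ large enough, is asymptotically free. This suggests contracting on a short window rather than on a date.

These results are asymptotic, and we have not tested their accuracy at moderate volumes. Natural extensions are coarse review, positive lead times, a limited number of orders, and an outside price that never falls to the unit cost.

## Appendix A. Auxiliary Results

Extend $\lambda$ to $[0,\infty)$ so that it is bounded away from zero and it and its first two derivatives are bounded. Extend $N$ accordingly. Put

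$$
\Phi=\sqrt n\,\Phi_0+\Phi_1,\qquad\Theta=ng+\Phi,\qquad V_0=nF+\Theta(t_n).
$$

The first lemma describes one order cycle. Let $t\le T$ and $1\le Q\le A\sqrt n$. Let $\sigma$ be the time of the $Q$th demand after $t$. Then $\Gamma_Q=n(\Lambda(\sigma)-\Lambda(t))$ has the Gamma$(Q,1)$ law. Define

$$
v=\frac Q{Q_n(t)}-1,\qquad\xi=\frac{\Gamma_Q-Q}{Q_n(t)},
$$

$$
r(t,Q)=Ke^{-\delta t}+\mathbb E\Big[h\int_t^\sigma e^{-\delta u}(Q-N_u+N_t)\,du-\Phi(\sigma)+\Phi(t)\Big].
$$

**Lemma A.1.** *Uniformly in $t$ and $Q$,*

$$
r(t,Q)=Ke^{-\delta t}v^2+O(\varepsilon|v|+\varepsilon^2),\tag{A.1}
$$

$$
y(\sigma)-y(t)=1+v+\xi+R,\qquad|R|\le C\varepsilon(1+\xi^2).\tag{A.2}
$$

*Moreover, $\mathbb E\xi=0$, $\mathbb E\xi^2=(1+v)/Q_n(t)$, and $\|\xi\|_p\le C_p\sqrt\varepsilon$ for every finite $p$.*

**Proof.** Write $q=1+v$, $b=\varepsilon Q_n$ and $f=e^{-\delta t}/\lambda$. A dot denotes $\lambda^{-1}d/dt$, so that $\dot\Phi_0=hfb$.

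The $k$th unit is held until $\Lambda$ has increased by $\Gamma_k/n$. Expand to second order in this increment, using $\mathbb E\Gamma_k=k$, $\mathbb E\Gamma_k^2=k(k+1)$ and $\mathbb E\Gamma_k^3=O(k^3)$. The expected holding cost is

$$
\frac{hfQ(Q+1)}{2n}+\frac{h\dot fQ^3}{6n^2}+O(\varepsilon^2)=Ke^{-\delta t}q^2+\varepsilon h\Big(\frac{fbq}2+\frac{\dot fb^3q^3}6\Big)+O(\varepsilon^2).
$$

In the same way,

$$
\mathbb E[\Phi(\sigma)-\Phi(t)]=2Ke^{-\delta t}q+\varepsilon\Big(\frac h2(\dot fb+f\dot b)b^2q^2+\dot\Phi_1bq\Big)+O(\varepsilon^2).
$$

Hence $r$ equals $Ke^{-\delta t}(q-1)^2$, plus $\varepsilon$ times a polynomial in $q$ with bounded coefficients, plus $O(\varepsilon^2)$. At $q=1$ the polynomial equals

$$
b\Big(\frac{hf}2-\frac{h\dot fb^2}3-\frac{hfb\dot b}2-\dot\Phi_1\Big),
$$

which is zero by the definition of $\Phi_1$. Since $q$ is bounded, (A.1) follows.

A first-order expansion gives $y(\sigma)-y(t)=\Gamma_Q/Q_n(t)+O(\varepsilon^3\Gamma_Q^2)$, which is (A.2). The moment statements are standard properties of the Gamma law. ∎

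**Lemma A.2.** *Let $t\in[0,T]$ and $Z=y(t)-y(t_n)$. Then*

$$
\Theta(t)-\Theta(t_n)\ge cZ^2-C\varepsilon^2,
$$

$$
\Theta(t)-\Theta(t_n)=K_*Z^2/\kappa+O(\varepsilon|Z|)\quad\text{if }|Z|\le1 .
$$

*Also, $y(t^*)-y(t_n)\to\kappa$ and $\Theta(t_n)=\sqrt n\,\Phi_0(t^*)+\Phi_1(t^*)-\kappa K_*+O(\varepsilon)$.*

**Proof.** The function $\Theta_0=ng+\sqrt n\,\Phi_0$ satisfies $\Theta_0'(t_n)=0$ and

$$
\Theta_0''(t)=n|c_3'(t^*)|\lambda_*e^{-\delta t^*}\big(1+O(\varepsilon+|t-t^*|)\big).
$$

Outside a fixed neighborhood of $t^*$ we have $ng\ge cn$. Therefore $\Theta_0(t)-\Theta_0(t_n)\ge cn(t-t_n)^2$ on $[0,T]$.

The function $\Phi_1$ is Lipschitz, and $y'^2=hn\lambda/(2K)$. The first two claims now follow from Taylor's formula.

Finally, $t^*-t_n=\varepsilon\Phi_0'(t^*)/g''(t^*)+O(\varepsilon^2)$ and $\Phi_0'(t^*)^2/(2g''(t^*))=\kappa K_*$. These give the last two claims. ∎

For a lazy policy, let $\sigma_i,v_i,\xi_i,R_i,r_i$ be the quantities of Lemma A.1 for the order $(\theta_i,Q_i)$. They refer to the completed cycle, even if the policy stops before $\sigma_i$. Lemma A.1 applies conditionally on $\mathcal F_{\theta_i}$. We set $\xi_i=0$ for $i>I$, and write

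$$
Z=y(\tau)-y(t_n),\qquad\iota=\int_0^\tau1_{\{X_t=0\}}\,dt .
$$

**Lemma A.3.** *Every lazy policy satisfies*

$$
V(\pi)-V_0=\mathbb E\Big[\sum_ir_i+\Theta(\tau)-\Theta(t_n)+\Xi\Big].\tag{A.3}
$$

*Here $\Xi$ is the sum of the integral of a positive function over the idle time and a nonnegative term at $\tau$, and $c(n\iota+X_\tau)\le\Xi\le C(n\iota+X_\tau)$. Furthermore,*

$$
I\le C\varepsilon(N_T+X_\tau)+4\sum_iv_i^2,\tag{A.4}
$$

$$
V(\pi)-V_0\ge c\,\mathbb E\Big[\sum_iv_i^2+Z^2+n\iota+X_\tau\Big]-C\varepsilon .\tag{A.5}
$$

**Proof.** In (2.1), complete the last cycle and telescope $\Phi$ over the cycles and the idle intervals. This gives (A.3) with

$$
\begin{aligned}
\Xi={}&\int_0^\tau\big(ne^{-\delta t}(c_2-\bar c)\lambda-\Phi'\big)1_{\{X_t=0\}}\,dt+(\bar c+c_4)e^{-\delta\tau}X_\tau\\
&+1_{\{X_\tau>0\}}\,\mathbb E\Big[\Phi(\sigma_I)-\Phi(\tau)-h\int_\tau^{\sigma_I}e^{-\delta t}(X_\tau-N_t+N_\tau)\,dt\,\Big|\,\mathcal F_\tau\Big].
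\end{aligned}
$$

We have $|\Phi'|\le C/\varepsilon$ and $X_\tau\le A/\varepsilon$. On $\{X_\tau>0\}$ we also have $\mathbb E[\sigma_I-\tau\mid\mathcal F_\tau]\le CX_\tau/n$. So the last term is $O(\varepsilon X_\tau)$, and COST gives the bounds on $\Xi$.

For (A.4), sum the inequalities $1\le2(1+v_i)+4v_i^2$ and use $\sum_iQ_i\le N_T+X_\tau$.

By (A.1), $r_i\ge cv_i^2-C\varepsilon^2$. Together with (A.3), (A.4) and Lemma A.2, this gives (A.5). ∎

The last lemma concerns the approach to a known window. Suppose that, at a stopping time, the expected demand before the window opens is $L$ and the expected demand during the window is $W$. Let $B$ and $U$ count the subsequent orders and lost sales. Put

$$
M(L,W)=\log_2^+\frac{\log(2+L)}{\log(2+W)} .
$$

Expectations in the lemma are conditional on the starting information.

**Lemma A.4.**

*(a) From zero inventory, some rule stops in the window, orders only at zero inventory, holds at most $L+W+1$ units, and has $B\le M(L,W)+C$ and $\mathbb E[U+X_\tau]\le C$.*

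*(b) For each $\eta>0$ there is a constant $C_\eta$ such that, from any inventory, every rule that stops in the window has $\mathbb E[B+\eta(U+X_\tau)]\ge M(L,W)-C_\eta$.*

**Proof.** Measure time in expected demand. Let $L_*$ be a large constant and $\bar L=\max\{W,L_*\}$.

*(a)* Suppose that the current distance $L$ to the window exceeds $\bar L$. Order $\lceil L-\sqrt L\log L\rceil$ units. By Bernstein's inequality, the distance at the next stock-out lies in $(0,2\sqrt L\log L)$ except with probability at most $L^{-2}$.

If it does lie there, repeat. Otherwise, order nothing more and stop when the window opens. This failure contributes at most $C/L$ to $\mathbb E[U+X_\tau]$. The distance at least halves at each stage, so the total contribution is bounded.

Let $x_k$ be the logarithm of the distance at stage $k$. For large $L_*$,

$$
x_{k+1}\le\tfrac34x_k,\qquad\log_2x_{k+1}\le\log_2x_k-1+x_k^{-1/2}.
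$$

The terms $x_k^{-1/2}$ therefore have a bounded sum, and there are at most $M(L,W)+C$ stages.

Once the distance $L$ is at most $\bar L$, order $Q=\lceil L+W/2\rceil$ units. Stop at the first time in the window at which the stock is zero, or at the end of the window. If $W\le L_*$, then $\mathbb E[U+X_\tau]$ is clearly bounded. Otherwise $L\le W$, and the inequality $(x-a)^+\le x^2/(4a)$ gives

$$
\mathbb EU\le\frac Q{4(Q-L)}\le C,\qquad\mathbb EX_\tau\le\frac{L+W}{4(L+W-Q)}\le C .
$$

*(b)* We may assume $L\ge\bar L$. Put $L_0=L$ and $L_{k+1}=\sqrt{L_k}/\log L_k$. Let $m$ be the first $k$ with $L_{k+1}<\bar L$. For $k\le m$, the numbers $x_k=\log L_k$ satisfy

$$
x_{k+1}\le x_k/2,\qquad\log_2x_{k+1}\ge\log_2x_k-1-x_k^{-1/2}.
$$

Hence $m\ge M(L,W)-C$, with a constant that depends on $L_*$.

For $k<m$, consider the interval in which the distance falls from $L_k$ to $L_{k+1}$, open at its start. Let $x$ be the stock at its start and $D$ the demand during it. If no order is placed in the interval, then one of three events occurs.

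1. $|D-x|\le4L_{k+1}$. The largest atom of $D$ is $O(L_k^{-1/2})$, so this event has probability at most $C/\log L_k$.
2. More than $4L_{k+1}$ sales are lost. This has probability at most $\mathbb EU/(4L_{k+1})$.
3. More than $4L_{k+1}$ units remain at the end of the interval. The expected demand from then until the window closes is at most $2L_{k+1}$. So the conditional mean of $X_\tau$ is at least $2L_{k+1}$, and this event has probability at most $\mathbb EX_\tau/(2L_{k+1})$.

Summing over $k<m$ gives $\mathbb EB\ge m-C-\mathbb E[U+X_\tau]/L_*$. Take $L_*\ge1/\eta$. ∎

## Appendix B. Proofs of the Results in Section 2

**Proof of Lemma 2.1.** Integration by parts gives

$$
\sum_ie^{-\delta\theta_i}Q_i=e^{-\delta\tau}X_\tau+\delta\int_0^\tau e^{-\delta t}X_t\,dt+\int_{(0,\tau]}e^{-\delta t}1_{\{X_{t-}>0\}}\,dN_t .
$$

Substitute this into $V(\pi)$. The integrands against $dN_t$ are bounded and predictable, so $dN_t$ may be replaced by $n\lambda(t)dt$ under the expectation. ∎

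**Proof of Lemma 2.2.** First postpone the orders. The new policy, with stock $X'$, orders up to $X_t$ whenever its own stock is zero and $X_t>0$. Then $X'\le X$, and the two stocks vanish at the same times. Each new order requires an original order since the previous new one. So the $i$th new order is no earlier than the $i$th original order, and no term of (2.1) increases.

Next let

$$
q_0=\Big\lceil\big(Kn\,e^{\delta T}\max\lambda/h\big)^{1/2}\Big\rceil .
$$

Split each order of at least $2q_0$ units into installments with sizes in $[q_0,2q_0)$. Buy each installment when the previous one runs out. Let $S$ be the total time before $\tau$ during which a non-final installment is in use.

The expected holding cost falls by at least $he^{-\delta T}q_0\,\mathbb ES$. Each additional order follows at least $q_0$ sales during that time. The additional expected fixed cost is therefore at most $Kn\max\lambda\;\mathbb ES/q_0$, which does not exceed the saving. No other term of (2.1) increases. ∎

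## Appendix C. Proof of Theorem 3.1

When orders are labeled by the number $k$ of orders left, write $u_k$ and $\chi_k$ for their values of $v$ and $\xi$. Define

$$
\zeta_k=z_{k-1}-z_k-u_k,\qquad d_k=u_k+z_k/a_k .
$$

Since $a_k=a_{k-1}+1$, we have

$$
\frac{z_{k-1}}{a_{k-1}}=\frac{z_k}{a_k}+\frac{d_k+\zeta_k}{a_{k-1}}.\tag{C.1}
$$

Under the steering rule, $d_k=O(\varepsilon)$ is a rounding error. By (A.2), $\zeta_k=\chi_k+O(\varepsilon(1+\chi_k^2))$.

**Lemma C.1.** *Start the steering rule at a stock-out with $j\le C/\varepsilon$ orders left and $|z_j|/a_j\le\varepsilon^{2/5}$. Outside an event of conditional probability $O(n^{-10})$, the safeguard is never used, and all of $|u_k|$, $|\chi_k|$ and $|z_k|/a_k$ are $O(\varepsilon^{2/5}\log n)$.*

**Proof.** By the moment bounds of Lemma A.1, all $|\chi_k|\le\varepsilon^{2/5}$ with the stated probability. On this event, (C.1) gives the bound on $|z_k|/a_k$ by induction, and hence the bound on $|u_k|$. Each stock-out time $t$ then has $y(t)-y(t_n)=z_k-k\le o(1)$. By Lemma A.2, it precedes $t^*$. ∎

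**Proof of Theorem 3.1.** Lemma 2.2 and (A.5) give $V^{D/\infty/F}\ge V_0-C\varepsilon$.

For the upper bound, run the steering rule from time zero. Then $j$ is of order $1/\varepsilon$ and $|z_j|\le1/2$. Set the increments in (C.1) to zero after any use of the safeguard. The $\chi_k$ are martingale differences, so

$$
\|z_k/a_k\|_2\le C\varepsilon+C(\varepsilon/a_k)^{1/2}+C\varepsilon\log(a_j/a_k).
$$

Since $\sum_{k\le j}\log^2(a_j/a_k)=O(j)$, it follows that

$$
\sum_{k=0}^j\mathbb E(z_k/a_k)^2=O(\varepsilon\log n).
$$

Outside the exceptional event of Lemma C.1, we have $\Xi=0$, $Z=z_0$ and $u_k=-z_k/a_k+O(\varepsilon)$. On that event, the expression inside (A.3) is $O(n)$. Lemmas A.1 and A.2 now give $V^{D/\infty/F}\le V_0+C\varepsilon\log n$. The expansion of $V_0$ is in Lemma A.2. ∎

## Appendix D. Proof of Theorem 3.2

By Lemma 2.2, we may assume that $\pi=\pi_n$ is lazy. Theorem 3.1, (A.4) and (A.5) give

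$$
\mathbb E\Big[\sum_iv_i^2+Z^2+n\iota+X_\tau\Big]\le C\varepsilon\log n,\qquad\mathbb EI\le C/\varepsilon.\tag{D.1}
$$

Put $\sigma_0=0$ and $Y_i=y(\sigma_i)-y(t_n)$. Let $\omega_i=y(\theta_i)-y(\sigma_{i-1})$ for $i\le I$, and let $\omega_{I+1}=y(\tau)-y(\sigma_I)$. Then

$$
Y_i=Y_{i-1}+1+v_i+\xi_i+R_i+\omega_i,\qquad Z=Y_I+\omega_{I+1}.
$$

The $\omega_i$ arise only from idle time and unsold stock. Hence

$$
\mathbb E\sum_i|\omega_i|\le C\varepsilon\,\mathbb E[n\iota+X_\tau]\le C\varepsilon^2\log n .
$$

**Step 1: the number of remaining orders is known in advance.** Let $J=\lceil\log^2n\rceil$. Let $\alpha$ be the first index with $Y_\alpha>-J-\frac12$, and put $\sigma_\alpha=\infty$ if there is none. Define

$$
z_J=Y_\alpha+J,\qquad\mathcal H=\{\sigma_\alpha\le\tau,\ |z_J|\le\varepsilon^{2/5}\}\in\mathcal F_{\sigma_\alpha}.
$$

By (D.1), Markov's inequality and Lemma A.1, the event

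$$
\mathcal E=\Big\{\sum_iv_i^2+Z^2\le\varepsilon^{2/3},\ \ \max_i|\xi_i|\le\varepsilon^{1/3},\ \ \sum_i|\omega_i|\le\varepsilon\Big\}
$$

fails with probability $O(\varepsilon^{1/3}\log n)$.

On $\mathcal E$ we have $|Y_{I-k}+k|\le CJ\varepsilon^{1/3}$ for $0\le k\le\min\{I,J+1\}$. The sequence $Y$ is increasing and $Y_0\le-c/\varepsilon$. It follows that $I>J$ and $\alpha=I-J$. Also on $\mathcal E$,

$$
|z_J|\le\sqrt{J+1}\,\Big(\sum_iv_i^2+Z^2\Big)^{1/2}+\Big|\sum_{i=\alpha+1}^{\alpha+J}\xi_i\Big|+CJ\varepsilon .
$$

The middle sum consists of martingale differences and has variance at most $CJ\varepsilon$. Thus $z_J=O_P(\sqrt{J\varepsilon\log n})$, and

$$
\mathbb P(\mathcal H)\to1,\qquad z_J/a_J=o_P(\sqrt\varepsilon).\tag{D.2}
$$

**Step 2: completing the square.** Consider any lazy continuation from $\sigma_\alpha$ on $\mathcal H$. Label its next $J$ orders by $k=J,\dots,1$, put $z_k=Y_{\alpha+J-k}+k$, and use the notation of Appendix C. Set $\chi_k=0$ if order $k$ is not placed.

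Let $\mathcal G\subset\mathcal H$ be the event that the following three conditions hold:

- exactly $J$ more orders are placed;
- all $|u_k|$ and $|\chi_k|$ are at most $\varepsilon^{1/3}$;
- $\sum_{i>\alpha}|\omega_i|\le\varepsilon$.

Write $\Psi=\sum_{i>\alpha}r_i+\Theta(\tau)-\Theta(t_n)$. We claim that if $\mathbb P(\mathcal H\setminus\mathcal G)=O(\varepsilon^{1/3}\log n)$, then

$$
\frac{\mathbb E[1_{\mathcal G}\Psi]}{K_*}=\mathbb E\Big[1_{\mathcal H}\Big(\frac{z_J^2}{a_J}+\frac1{Q_*}\sum_{k=1}^J\frac1{a_{k-1}}\Big)\Big]+\mathbb E\Big[1_{\mathcal G}\sum_{k=1}^J\frac{a_k}{a_{k-1}}d_k^2\Big]+o(\varepsilon).\tag{D.3}
$$

On $\mathcal G$ we have $|z_k|\le CJ\varepsilon^{1/3}$, $\zeta_k=\chi_k+O(\varepsilon)$ and $|Z-z_0|\le\varepsilon$. All $J$ orders are placed within $CJ\varepsilon$ of $t^*$. Lemmas A.1 and A.2 therefore give, uniformly on $\mathcal G$,

$$
\Psi/K_*=\sum_ku_k^2+z_0^2/\kappa+o(\varepsilon).
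$$

Summing the identity

$$
u_k^2+\frac{(z_k+u_k)^2}{a_{k-1}}=\frac{z_k^2}{a_k}+\frac{a_k}{a_{k-1}}d_k^2
$$

over $k$ turns this into

$$
\frac\Psi{K_*}=\frac{z_J^2}{a_J}+\sum_k\frac{a_k}{a_{k-1}}d_k^2+\sum_k\frac{2(z_k+u_k)\chi_k+\chi_k^2}{a_{k-1}}+o(\varepsilon).
$$

To average the last sum, let $\mathcal A_k\subset\mathcal H$ be the event that order $k$ is placed within $CJ\varepsilon$ of $t^*$, with $|u_k|\le\varepsilon^{1/3}$ and $|z_k|\le CJ\varepsilon^{1/3}$. This event contains $\mathcal G$ and is known when the order is placed. Put

$$
T_k=1_{\mathcal A_k}\big(2(z_k+u_k)\chi_k+\chi_k^2\big).
$$

Lemma A.1 gives

$$
\mathbb ET_k=\frac{\mathbb P(\mathcal H)+O(\varepsilon^{1/3}\log n)}{Q_*},\qquad\|T_k\|_4\le CJ\varepsilon^{5/6}.
$$

By Hölder's inequality, $\mathbb E[|T_k|1_{\mathcal H\setminus\mathcal G}]\le CJ\varepsilon^{13/12}\log n$. Also, $\mathbb E[z_J^21_{\mathcal H\setminus\mathcal G}]\le C\varepsilon^{17/15}\log n$. These errors sum to $o(\varepsilon)$, which proves (D.3).

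**Step 3: comparison with the steering rule.** Let $\pi'$ follow $\pi$, except that on $\mathcal H$ it switches at $\sigma_\alpha$ to the steering rule with $J$ orders left. In (A.3), the two policies differ only on $\mathcal H$ and after $\sigma_\alpha$.

For $\pi'$, apply Lemma C.1. Outside an event of probability $O(n^{-10})$, on which all terms are $O(n)$, the continuation lies in its own event $\mathcal G$, adds nothing to $\Xi$, and has $d_k=O(\varepsilon)$. So its contribution to (A.3) is $K_*$ times the first term on the right of (D.3), plus $o(\varepsilon)$.

For $\pi$, Step 1 shows that $\mathcal H\cap\mathcal E\subset\mathcal G$, so (D.3) applies. Its additional contribution to $\Xi$ is nonnegative. On $\mathcal H\setminus\mathcal G$ we have $\Psi\ge-C\varepsilon^2(I+1)$. By (A.4), (D.1) and $\|N_T\|_2=O(n)$, we have $\mathbb E[I1_{\mathcal H\setminus\mathcal G}]=o(1/\varepsilon)$. Therefore

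$$
V(\pi)-V(\pi')\ge K_*\,\mathbb E\Big[1_{\mathcal G}\sum_kd_k^2\Big]-o(\varepsilon).
$$

The left side is at most $o(\varepsilon)$ by hypothesis. Hence $\sum_kd_k^2=o_P(\varepsilon)$ under $\pi$.

**Step 4: the limit.** Sum (C.1) over $k$. Use (D.2), Step 3, the Cauchy–Schwarz inequality and $\sum_ka_k^{-2}<\infty$ to obtain

$$
Z=\kappa\sum_{k=1}^J\frac{\chi_k}{a_{k-1}}+o_P(\sqrt\varepsilon).
$$

On $\mathcal A_k$, whose probability tends to one, the conditional law of $\sqrt{Q_*}\,\chi_k$ tends uniformly to $\mathcal N(0,1)$. This is the central limit theorem for the Gamma law. By successive conditioning, for each fixed $m$ the vector $\sqrt{Q_*}(\chi_m,\dots,\chi_1)$ converges to independent standard normal variables.

The terms with $k>m$ are martingale differences, and their contribution to $\sqrt{Q_*}\,Z$ has variance $O(1/m)$. Letting $m\to\infty$ gives

$$
\sqrt{Q_*}\,Z\Longrightarrow\mathcal N\big(0,\kappa^2\psi_1(\kappa)\big).
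$$

Finally, $\tau-t_n=(1+o_P(1))ZQ_*/(n\lambda_*)$ and $Q_*/(n\lambda_*)^2=n^{-3/2}\sqrt{2K/(h\lambda_*^3)}$. ∎

## Appendix E. Proofs of the Results in Subsection 3.3

**Proof of Theorem 3.3.** Put $M=M(n\ell,nw)$, and note that $M=O(\log\log n)$. Changing $\log(2+L)$ or $\log(2+W)$ by a bounded factor changes $M(L,W)$ by $O(1)$.

*Upper bound.* Replace $w$ by $\min\{w,\varepsilon\}$. This strengthens the promise and changes $M$ by $O(1)$.

Run the steering rule until the time $\tau_0\le t^*$ at which it would stop. If $\ell\ge\varepsilon$, announce $\hat\tau=t^*$ at time zero. If $\ell<\varepsilon$, announce $\hat\tau=\tau_0+\ell$ at time $\tau_0$.

If $X_{\tau_0}=0$ and $|\tau_0-t_n|\le\varepsilon$, continue with the rule of Lemma A.4(a). In this case $L\le C\min\{n\ell,\sqrt n\}$ and $cnw\le W\le C\sqrt n$. Otherwise, order nothing more and stop at $\hat\tau$. The second case has probability $O(n^{-10})$ by Lemma C.1, and it costs $O(n)$.

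In the first case, compare with the steering rule in (2.1). There are at most $M+C$ additional orders, each with fixed cost $K_*+O(\varepsilon)$. At most $C\sqrt n$ units are held for a time $O(\varepsilon)$, and $ng(\tau)=O(1)$. Lost sales and scrapping cost $O(1)$ in expectation. Hence $P_n(\ell,w)\le K_*M+C$.

*Lower bound.* If $w>n^{-3/4}$, then $M=O(1)$ and it suffices that $P_n\ge0$. So let $w\le n^{-3/4}$.

Take a policy that keeps the promise and is within $1$ of the best such policy. By Lemma 2.2, we may take it to be lazy. The upper bound, (A.4) and (A.5) give

$$
\mathbb E[Z^2+X_\tau]\le C\log\log n,\qquad\mathbb EI\le C/\varepsilon .
$$

Hence the event $\mathcal D=\{|\hat\tau-t^*|\le n^{-1/4}\}\in\mathcal F_{\tau_a}$ fails with probability $O(\varepsilon\log\log n)$.

Let $L=\min\{n^{1/4},\,n\ell\min\lambda\}$. On $\mathcal D$, define $\rho$ by $n(\Lambda(\hat\tau)-\Lambda(\rho))=L$. Then $\rho\ge\tau_a$, and $\rho$ is known at $\tau_a$. So Lemma A.4(b) applies from $\rho$, with $W\le Cnw$ and $M(L,W)\ge M-C$.

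On $\mathcal D$, the inequality $v^2\ge1-2(1+v)$ and (A.1) show that each order after $\rho$ has

$$
r_i\ge K'-C\varepsilon Q_i,\qquad K'=K_*-Cn^{-1/4}.
$$

These orders add up to at most $X_\tau+N_\tau-N_\rho$, whose expectation on $\mathcal D$ is $O(n^{1/4})$. All other orders have $r_i\ge-C\varepsilon^2$. The expected number of lost sales is at most $Cn\,\mathbb E\iota$. Thus (A.3) and Lemma A.2 give

$$
V(\pi)-V_0\ge\mathbb E\big[1_{\mathcal D}\big(K'B+c(U+X_\tau)\big)\big]-C .
$$

By Lemma A.4(b) with $\eta=c/K$, the right side is at least $\mathbb P(\mathcal D)K'(M-C)-C\ge K_*M-C$. Since $V^{D/\infty/F}=V_0+o(1)$, the proof is complete. ∎

**Proof of Proposition 3.4.** Put $s=\sqrt{Q_*\log Q_*}$, and let $\mathrm{Po}(\mu)$ denote a Poisson variable with mean $\mu$. A window that opens at $t^*+o(1)$ has expected demand $W=(\beta+o(1))s$.

*The case $\beta>1$.* Fix $\eta\in(0,\beta-1)$ and announce $\hat\tau=t_n$. Run the steering rule until the stock-out at which one order is left. Suppose that the bounds of Lemma C.1 have held so far. If they fail, or if time reaches $t_n$ first, order nothing more and stop at $t_n$. This has probability $O(n^{-10})$ and costs $O(n)$.

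The expected demand until $t_n$ is now $L=(1+o(1))Q_*$. Order $Q=\lceil L+\eta s\rceil$ units. If they run out before the window opens, continue with Lemma A.4(a). Otherwise, stop when they run out or when the window closes, whichever is earlier.

In (A.3), the earlier cycles contribute $o(1)$, as in Appendix C. This cycle has $v=o(1)$, and $\Theta(\tau)-\Theta(t_n)=o(1)$ throughout the window.

An early stock-out has probability $O(1/\log n)$ by Chebyshev's inequality, and it adds $O(\log\log n)$ in expectation. The bound $\mathbb P\{\mathrm{Po}(\mu)\le\mu-x\}\le e^{-x^2/(2\mu)}$ shows that the expected leftover from this order is

$$
\mathbb E\big(Q-\mathrm{Po}(L+W)\big)^+\le Q_*^{(1-(\beta-\eta)^2)/2+o(1)}\to0 .
$$

Hence $P_n(T,w)\to0$.

*The case $\beta<1$.* Suppose that $P_n(T,w)\to0$ along a subsequence. Then there are lazy policies that keep the promise, with deterministic $\hat\tau$, for which (A.5) gives

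$$
\mathbb E\Big[\sum_iv_i^2+Z^2+n\iota+X_\tau\Big]\to0 .
$$

In particular, $\hat\tau\to t^*$. Let $\theta$ be the first order time with $y(\theta)-y(t_n)>-3/2$, and let $Q$ be the size of that order. By the argument in Step 1 of Appendix D, with probability tending to one this is the last order, $Q=(1+o(1))Q_*$, and it runs out no earlier than $\hat\tau-1/n$.

Put $L=n(\Lambda(\hat\tau)-\Lambda(\theta))$, and fix $\eta>0$ with $\beta+2\eta<1$. Chebyshev's inequality, conditionally on $\mathcal F_\theta$, shows that $Q\ge L-\eta s$ with probability tending to one.

The policy must stop by $\hat\tau+w$. So on the $\mathcal F_\theta$-measurable event where $Q\ge L-\eta s$ and $Q=(1+o(1))Q_*$,

$$
\mathbb E[X_\tau\mid\mathcal F_\theta]\ge\mathbb E\big(Q-\mathrm{Po}(Q+(\beta+2\eta)s)\big)^+\ge Q_*^{(1-(\beta+2\eta)^2)/2-o(1)}.
$$

The last inequality follows from Stirling's formula, applied to the atoms between $Q-2\sqrt Q$ and $Q-\sqrt Q$. The right side tends to infinity, which contradicts $\mathbb EX_\tau\to0$. ∎
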